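# A Short Proof of the Regret Bound for Hierarchical Optimistic Optimization with Mini-batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regret bound of Musavi, Sun, Mitra, Dullerud and Shakkottai for HOO-MB, a tree search algorithm for verification and parameter synthesis. The upper confidence bound stored at a node already records the regret incurred below that node. Reading it at one visit replaces the usual estimates of expected visit counts. The probabilistic part needs only Markov's inequality and a union bound, and smoothness is needed only on the cells that contain a maximizer. We bound the average regret of the sampled points. This covers a uniformly chosen sample and the best sample, the two outputs treated in the original proof. The original pseudocode instead returns a deepest leaf, and a separate example shows that the bound is false for that output.

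## 1 Introduction

Bandit algorithms maximize an unknown function from noisy evaluations by sampling where an optimistic estimate is largest. *Hierarchical optimistic optimization* (HOO) [2] does this on a tree of nested cells. Musavi et al. [1] introduced a batched version, HOO-MB, to search for unsafe initial states and good parameters of stochastic systems. Their Theorem 1 bounds its regret in terms of the sampling budget, the batch size and the near-optimality dimension.

The proofs we know for HOO and its close variants [1,3,4] follow Bubeck et al. [2], whose lemmas remain in use [5]. They reduce the visits to a suboptimal node to two deviation events, and bound each event by optional skipping and the Hoeffding–Azuma inequality. They then deduce an expected visit count for each node and estimate the regret separately on three subtrees. Turning visit counts into regret requires control of the function on every near-optimal cell.

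Our proof has two steps.

1. Outside a set of exceptional rounds, the regret accumulated in each visited node satisfies one explicit inequality. We use it once per node and sum a geometric series. This step is deterministic.
2. We bound the number of exceptional rounds once for the whole tree, by comparing the algorithm's path with one random path.

The argument also proves more, in two ways. First, it needs only the local smoothness assumption of Grill et al. [6], who stated that it suffices for HOO. Shang et al. [7] pointed out that this was not known, and proved such a bound for a different algorithm, HCT [8]. Sen et al. [3] suggested that HOO might need a stronger assumption. Theorem 1 shows that it does not, and we know of no earlier proof.

Second, it handles the exploration constant printed in [1]. With that constant, the Chernoff bound after $m$ rounds gives $1/m$ for each value of a visit count. The union bounds that [1] takes from [2] use $1/m^4$.

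Several ingredients are borrowed. Examining the index of an arm when it is selected is standard [9]. Coquelin and Munos [10] do so on trees, and also track the regret within subtrees. Counting the children of near-optimal cells down to a cutoff depth comes from [2]. The max–min description of the selected path appears in [6]. Lemma 2 is a form of the peeling method; see, for example, [11].

## 2 Model and problem statement

Let $f:\mathcal X\to\mathbb R$ attain its maximum $f^*$ at $x^*$. The *regret* of a point $x$ is $f^*-f(x)$. Given a budget of $N$ noisy evaluations, an algorithm outputs a point, whose regret is denoted by $S_N$.

**Assumption 1.** Conditionally on the past and on the queried point $x$, each observation $y$ satisfies $\mathbb E\,e^{\lambda(y-f(x))}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, where $\sigma>0$.

Each node $v$ of the infinite binary tree has a depth $|v|$ and a cell $\mathcal P_v\subseteq\mathcal X$. The cell of the root is $\mathcal X$, and every cell is partitioned by the cells of its two children. Fix $\nu>0$ and $\rho\in(0,1)$, and put $\delta_v=\nu\rho^{|v|}$.

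**Assumption 2.** If $x^*\in\mathcal P_v$, then every point of $\mathcal P_v$ has regret at most $\delta_v$.

In particular, no regret exceeds $\nu$. This is the case $c=0$ of Assumption 2 in [1]. The proof there also uses the case $c=2$.

Call $v$ *near-optimal* if $\sup_{\mathcal P_v}f\ge f^*-2\delta_v$. Let $h_{\max}$ be the greatest depth reached by the algorithm.

**Definition 1.** A pair of constants $(B,d)$ with $d\ge0$ is *admissible* if, for every $0\le h\le h_{\max}$, at most $B\rho^{-dh}$ nodes of depth $h$ are near-optimal.

The near-optimality dimension $d_m$ and its constant $B$ enter the analysis in [1] exactly as such a pair. The root is near-optimal, so $B\ge1$.

### 2.1 A simple example

Take $\mathcal X=[0,1)$ with dyadic cells, each sampled at its midpoint. Let $f(x)=-x$, $\nu=1$ and $\rho=1/2$. Then $f$ varies by at most $\delta_v$ on $\mathcal P_v$, so the smoothness assumption of [1] holds for every $c$. At most three nodes of each depth are near-optimal, so $(3,0)$ is admissible.

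## 3 Regret of Hierarchical Optimistic Optimization

### 3.1 Tree search with mini-batches

With batch size $b$, HOO-MB runs for $M=\lfloor (N-1)/b\rfloor+1$ rounds. Put $s=\sigma/\sqrt b$.

The stored tree initially consists of the root. A round descends from the root, always moving to a child with the larger value $B_v$ defined below, with ties broken arbitrarily. It stops at the first node outside the stored tree, called the *new* node. It inserts this node, chooses any point of its cell, and observes that point $b$ times. The non-root nodes traversed, including the new one, are *visited* by the round.

After $m$ rounds, let $t_v$ be the number of rounds that have visited $v$, and let $\hat f_v$ be the mean of their observations. For a non-root node $v$ with children $v_0,v_1$, set

$$
U_v=\hat f_v+s\sqrt{\frac{2\ln m}{t_v}}+\delta_v,
\qquad
B_v=\min\{U_v,\max\{B_{v_0},B_{v_1}\}\},
$$

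with $U_v=B_v=+\infty$ if $t_v=0$. Round $m+1$ uses these values.

By the recursion, $B_v$ is at least the minimum of $U$ along any infinite path descending from $v$. The selected path starts at the larger $B$-value of depth one, and $B$ never decreases along it. Hence every node $v$ visited by round $m+1$ satisfies

$$
U_v\ge B_v\ge\min_{w\in\pi}U_w \tag{1}
$$

for every infinite descending path $\pi$ that starts at depth one.

### 3.2 Analysis of the regret bound

Let $z_j$ be the point sampled in round $j$, and let $R=\sum_{j=1}^M(f^*-f(z_j))$. The *noise* of round $j$ is its mean observation minus $f(z_j)$.

After $m$ rounds, let $G_v$ be the total regret and $W_v$ the total noise of the rounds that have visited $v$. For $t_v\ge1$, the definition of $U_v$ rearranges to

$$
G_v=t_v(f^*-U_v)+\delta_vt_v+s\sqrt{2t_v\ln m}+W_v. \tag{2}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $N,b\ge1$ and every admissible pair $(B,d)$,*

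$$
\frac{\mathbb E[R]}{M}\le C\left(\frac{B(\ln M+b)}{N}\right)^{\frac1{d+2}},
$$

*where $C$ depends only on $\nu,\rho,\sigma$. Consequently, if the output is a uniformly chosen sampled point, or the best sampled point, then*

$$
\mathbb E[S_N]=O\left(\left(\frac{B\ln\big(\lfloor\frac{N-1}{b}\rfloor+1\big)+b}{N}\right)^{\frac1{d+2}}\right), \tag{3}
$$

*with implied constant $C\sqrt B$.*

*Proof (outline).* In most rounds, (1) shows that each visited node has $U_v$ at least about $f^*$. Then (2) gives $G_v\le\delta_vt_v+\kappa\sqrt{t_v}$, where $\kappa^2=O(1+(\ln M)/b)$. So either the average regret in $v$ is at most $2\delta_v$, which makes $v$ near-optimal, or the total regret in $v$ is at most $2\kappa^2/\delta_v$. Summing over children of near-optimal nodes, down to a cutoff depth, gives the bound. Appendices A and B contain the complete proof.

For rewards in $[0,1]$, the choice $b=\sigma=1$ gives the original HOO algorithm. Theorem 1 therefore bounds its cumulative and simple regret under local smoothness alone.

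### 3.3 Verification and parameter synthesis

In the verification problem of [1], $f(x)$ is the probability that an execution from state $x$ reaches the unsafe set within a given horizon. One simulation returns the indicator of this event, so Assumption 1 holds with $\sigma=1/2$. In parameter synthesis, $f(x)$ is the expected reward under parameter $x$, and the reward is assumed to be sub-Gaussian. In both cases Theorem 1 bounds the optimality gap whenever Assumption 2 holds.

### 3.4 Discussion of the statement

**The output.** The proof in [1] bounds the regret of a uniformly chosen sample, the output used in [2,3]. It then transfers the bound to the algorithm by describing its output as the best sample. Theorem 1 covers both. The last line of the pseudocode in [1], however, returns a deepest leaf with the largest $B$-value. The theorem cannot be extended to that rule.

**Proposition 1.** *In the example of Section 2.1, with $b=\sigma=1$, there are observation laws satisfying Assumption 1 with the following property. If the output lies in the cell of a deepest node of the final tree, then*

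$$
\limsup_{N\to\infty}\ \mathbb E[S_N]\sqrt{N/\ln N}=\infty .
$$

The proof is in Appendix C. It is not used in the proof of Theorem 1.

**The constant $B$.** Formula (3) is the one stated in [1]. The calculation there, like ours, produces $B(\ln M+b)$, and the implied constant in (3) must depend on $B$.

To see this, change the example to $f(x)=-\min\{x,2^{-j}\}^{1/4}$ and $\rho=2^{-1/4}$, with no noise, $M=2^j-2$ and $N=bM$. For large $b$ the tree is filled level by level, so every sample has regret $2^{-j/4}$. Here $d=0$ is admissible with $B$ depending only on $j$. As $b\to\infty$, the expression in (3) tends to $M^{-1/2}$, which is smaller by a factor of order $2^{j/4}$.

## 4 Conclusions

The regret bound for HOO-MB follows from identity (2), used once per node, and one estimate of the number of exceptional rounds. No expected visit counts are needed, and no smoothness assumption is made on suboptimal cells. An implementation obtains the guarantee by returning a uniformly chosen sample.

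## A Appendix: Proof of Theorem 1

Put $\theta=B(\ln M+b)/(bM)$, so that $\theta\ge1/M$. Since $bM\ge N$, it suffices to show $\mathbb E[R]=O(M\theta^{1/(d+2)})$, with a constant depending only on $\nu,\rho,\sigma$. As $R\le\nu M$, we may assume $\theta<1$, and hence $M\ge2$.

Let $\kappa=\nu+3s\sqrt{2\ln M}$. Call a round *regular* if, just before it, every node $v$ that it visits satisfies

$$
G_v\le\delta_vt_v+\kappa\sqrt{t_v}. \tag{4}
$$

**Lemma 1.** *The number $Y$ of irregular rounds satisfies $\mathbb E[Y]=O(\sqrt M)$, with a constant depending only on $\rho$.*

The lemma is proved in Appendix B. If (4) holds and $G_v>2\delta_vt_v$, then $\sqrt{t_v}<\kappa/\delta_v$. Thus (4) implies

$$
G_v\le2\delta_vt_v\qquad\text{or}\qquad G_v\le2\kappa^2/\delta_v. \tag{5}
$$

Choose the integer $H\ge1$ with $\rho^H\le\theta^{1/(d+2)}<\rho^{H-1}$. Charge each regular round to the first node it visits that is new, or is not near-optimal, or has depth $H$. The parent of that node is near-optimal. Hence at most $2B\rho^{-d(h-1)}$ nodes of depth $h$ are charged, and none deeper than $H$.

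Consider the last round charged to a node $v$. Its own regret is at most $\nu\le\kappa^2/\delta_v$. The earlier rounds charged to $v$ have total regret at most $G_v$, evaluated just before this last round.

- If $v$ is new, then $G_v=0$.
- If $v$ is neither new nor near-optimal, then $G_v>2\delta_vt_v$, so (5) gives $G_v\le2\kappa^2/\delta_v$.
- Otherwise $|v|=H$, and (5) gives $G_v\le2\nu\rho^Ht_v+2\kappa^2/\delta_v$.

The nodes of depth $H$ receive at most $M$ visits in total. Therefore

$$
\begin{aligned}
R&\le\nu Y+2\nu\rho^HM+\sum_{h=1}^H2B\rho^{-d(h-1)}\,\frac{3\kappa^2}{\nu\rho^h}\\
&\le\nu Y+2\nu\rho^HM+\frac{6B\kappa^2}{\nu\rho(1-\rho)}\,\rho^{-(d+1)(H-1)}.
\end{aligned}
$$

We have $B\kappa^2=O(M\theta)$. By the choice of $H$, the last two terms are $O(M\theta^{1/(d+2)})$. So is $\mathbb E[Y]$, since $\sqrt M\le M\theta^{1/2}\le M\theta^{1/(d+2)}$. This proves the first claim.

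A uniformly chosen sample has expected regret $\mathbb E[R]/M$, and the best sample has no more. Finally, $B(\ln M+b)\le B(B\ln M+b)$ gives (3). ∎

## B Appendix: Proof of Lemma 1

Round 1 is regular. Fix $1\le m<M$, evaluate all quantities after $m$ rounds, and put $\Lambda=4+\log_2M$.

**Lemma 2.** *For every non-root node $v$ and every $\ell\ge0$,*

$$
\Pr\big(|W_v|>s\sqrt{2\ell t_v}\big)\le\Lambda e^{-3\ell/4}\Pr(t_v\ge1).
$$

*Proof.* Let $Z_\lambda=\exp(\lambda W_v-\lambda^2s^2t_v/2)$. Each round selects its path before its noise is drawn, and by Assumption 1 that noise is conditionally $s^2$-sub-Gaussian. Conditioning round by round gives $\mathbb E[Z_\lambda]\le1$. Since $Z_\lambda=1$ when $t_v=0$,

$$
\mathbb E\big[Z_\lambda\mathbf 1_{\{t_v\ge1\}}\big]\le\Pr(t_v\ge1).
$$

Suppose $|W_v|>s\sqrt{2\ell t_v}$, so that $t_v\ge1$. Choose $\tau\in\{1,4,16,\dots\}$ with $r=\sqrt{t_v/\tau}\in(1/2,1]$. Take $\lambda=\pm\sqrt{2\ell}/(s\sqrt\tau)$ with the sign of $W_v$. Then $\ln Z_\lambda\ge\ell(2r-r^2)\ge3\ell/4$. At most $\Lambda$ values of $\lambda$ can arise. Apply Markov's inequality to each and add. ∎

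Let $k=\lceil\log_{1/\rho}M\rceil$. Independently of the algorithm, draw an infinite path $\pi$ that follows the cells containing $x^*$ from depth 1 to depth $k$, and then continues by fair coin tosses. By Assumption 2, every $w\in\pi$ satisfies

$$
G_w\le t_w(\delta_w+\nu/M). \tag{6}
$$

Only $m$ nodes have been visited, and the node of $\pi$ at depth $k+j$ is uniform among $2^j$ nodes. The expected number of visited nodes on $\pi$ is therefore

$$
\sum_w\Pr(w\in\pi)\Pr(t_w\ge1)\le k+\sum_{j\ge1}\min\{1,M2^{-j}\}\le k+\log_2M+2. \tag{7}
$$

Round $m+1$ is regular if both of the following hold:

- (a) $|W_w|\le s\sqrt{2t_w\ln m}$ for every $w\in\pi$;
- (b) $|W_v|\le2s\sqrt{2t_v\ln M}$ for every non-root node $v$.

Indeed, (2), (6) and (a) give $U_w\ge f^*-\nu/M$ along $\pi$. By (1), the same bound holds at every node $v$ that the round visits. If $t_v\ge1$, then $t_v(f^*-U_v)\le\nu\le\nu\sqrt{t_v}$, so (2) and (b) give (4). If $t_v=0$, then (4) is trivial.

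By Lemma 2 with $\ell=\ln m$, the independence of $\pi$, and (7), condition (a) fails with probability at most $\Lambda(k+\log_2M+2)m^{-3/4}$. By Lemma 2 with $\ell=4\ln M$, condition (b) fails with probability at most $\Lambda mM^{-3}\le\Lambda m^{-3/4}$. Hence

$$
\mathbb E[Y]\le\Lambda(k+\Lambda)\sum_{m=1}^{M-1}m^{-3/4}\le4\Lambda(k+\Lambda)M^{1/4}=O(\sqrt M).\qquad∎
$$

## C Appendix: Proof of Proposition 1

Upper confidence bounds split visits almost evenly between nearly equal arms (compare [12]), so a noise-free subtree stays shallow. We use rare noise to make a suboptimal subtree deeper.

Each node is sampled at most once, at a point of its own. We may therefore draw all noises independently in advance. Noise of *amplitude* $a$ equals $a$ or $-a$ with probability $e^{-a^2}/2$ each, and is zero otherwise. It is symmetric, and its even moments satisfy $a^{2n}e^{-a^2}\le n!\le(2n-1)!!$, so it is 1-sub-Gaussian.

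Choose a large constant $A$, then a large even integer $k$, then a large $N$. Put $\gamma=\sqrt{(\ln N)/N}$ and choose $h$ with $A\gamma\le2^{-h}<2A\gamma$. Identify nodes with their cells, and let $u=[0,2^{-h})$ and $u'=[2^{-h},2^{1-h})$. Define

$$
q_j=(1+4\cdot2^{-j}/\gamma)^2,\qquad Q=e^{32A}\ge\prod_{j\ge h}q_j,\qquad J=h+\lfloor\log_2(QN)\rfloor .
$$

We will show that, with probability at least $1/2$, the tree passes depth $J$, but not inside $u$.

**Comparing siblings.** Let $v,v'$ be siblings of depth $j\ge h$ with parent $p$. Suppose round $m+1$ visits $v'$ when $t_{v'}\ge1$. Then $B_v\le U_{v'}<\infty$, so $t_v\ge1$ and $m\ge2$.

Call $W_w/t_w$ the *mean noise* of a visited node $w$. Suppose it is at least $\alpha$ at all visited nodes of some infinite path descending from $v$, and at most $\alpha'$ at $v'$. Since $f$ varies by at most $2^{1-j}$ on $p$,

$$
\sqrt{2\ln m/t_v}\le\sqrt{2\ln m/t_{v'}}+3\cdot2^{-j}+\alpha'-\alpha. \tag{8}
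$$

Call $(v,v')$ *balanced* if we can take $\alpha'-\alpha\le2^{-j}$ at every such round so far. Since $t_{v'}/\ln m\le m/\ln m\le\gamma^{-2}$, inequality (8) then gives $t_{v'}\le q_jt_v$ just before each of these rounds. Using $t_p=1+t_v+t_{v'}$ for visited $p$, a balanced pair satisfies

$$
t_{v'}\le1+q_jt_v,\qquad t_p+2\le2q_j(t_v+2),\qquad t_p\ge2t_{v'}/q_j. \tag{9}
$$

Let $|w|\ge h$. If a descendant of $w$ at depth $j$ is inserted before any nonzero noise has been seen in $w$, then iterating the last inequality gives

$$
t_w\ge2^{j-|w|}/Q. \tag{10}
$$

We put no noise in $u$. By (10), no stored node in $u$ is deeper than $J$.

Each round that misses $u$ has regret at least $2^{-h}\ge A\gamma$, whereas Theorem 1 gives $\mathbb E[R]=O(N\gamma)$. For large $A$, Markov's inequality gives $\Pr(t_u\ge N/2)\ge3/4$ at the end of the run.

**Placing the noise.** Let $g=\lfloor\frac1{10}\log_2N\rfloor$, and call the $2^g$ descendants of $u'$ at depth $h+g$ *blocks*. In each block, for $0\le r\le k$, let $w_r$ be the leftmost descendant of depth $J-r$. Put

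$$
\eta=(20(k+1))^{-1/2},\qquad a_r=\eta\sqrt{2^{-r}\ln N}.
$$

Give $w_0$ amplitude $a_0$. For $r\ge1$, give amplitude $a_r$ to the $2^r$ nodes of depth at most $J$ that lie in the subtree of $w_r$ but not in that of $w_{r-1}$. The other nodes in $u'$ have no noise.

A block *fires* if all its noises equal their amplitudes. Its squared amplitudes sum to $(\ln N)/20$, so it fires with probability at least $2^{-2^{k+1}}N^{-1/20}$. There are at least $N^{1/10}/2$ independent blocks. For large $N$, some block fires with probability at least $3/4$.

The mean noise of a block is zero until its node $w_k$ is inserted. From then on, (10) shows that the block has at least $2^{-k-1}N^{9/10}$ visits. Its total absolute noise is at most $2^{k+1}\sqrt{\ln N}$. Since $2^{-h-g}\ge N^{-3/5}$, its mean noise always has absolute value at most $2^{-h-g-1}$, for large $N$. By averaging, the same holds at every node in $u'$ of depth between $h$ and $h+g$.

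**Passing depth $J$.** Suppose that $t_u\ge N/2$ and that some block fires. Assume for a contradiction that no stored node is deeper than $J$.

Let $v$, of depth $j$, lie on the path from $u'$ to $w_0$ in that block, and let $v'$ be its sibling. Then $(v,v')$ is balanced:

- If $j\le h+g$, descend from $v$ through a block and its noise-free right child. Take $-\alpha=\alpha'=2^{-h-g-1}$.
- If $h+g<j\le J-k$, take $\alpha=\alpha'=0$.
- If $v=w_{r-1}$ with $1\le r\le k$, take $\alpha=a_{r-1}$ and $\alpha'=a_r$.

Using the final counts, put $\phi(v)=2^{|v|-h}(t_v+2)$. The first two inequalities of (9) give $\phi\ge N/(2Q)$ along this path. Since the tree stops at depth $J$, we also have $t_{w_r}<2^{r+1}$, and so $\phi(w_r)\le3QN$.

Now let $v=w_{r-1}$ with $k/2<r\le k$. The lower bound on $\phi$ gives $t_v+2\ge2^r/(4Q^2)$. For large $k$ it follows that $t_v\ge2^r/(16Q^2)\ge2$. For large $N$ we have $a_{r-1}-a_r-3\cdot2^{-|v|}\ge0.4\,a_r$. If $t_{v'}\ge2$, then (8) at the last visit to $v'$ yields

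$$
(t_{v'}-1)^{-1/2}\ge t_v^{-1/2}+\tfrac14\eta\,2^{-r/2}\ge(1+\varepsilon)t_v^{-1/2},\qquad \varepsilon=\frac{\eta}{16Q}.
$$

Thus $t_{v'}\le1+(1-\varepsilon)t_v$, which also holds if $t_{v'}\le1$. As $t_v\ge2$,

$$
t_{w_r}+2\le4+(2-\varepsilon)t_v\le(2-\varepsilon/2)(t_v+2).
$$

This says that $\phi(w_r)\le(1-\varepsilon/4)\phi(w_{r-1})$. Multiplying over $k/2<r\le k$ gives

$$
N/(2Q)\le\phi(w_k)\le3QNe^{-k\varepsilon/8}.
$$

Since $k\varepsilon\to\infty$ as $k\to\infty$ with $Q$ fixed, this is a contradiction for large $k$. So, with probability at least $1/2$, every deepest node lies outside $u$. Hence $\mathbb E[S_N]\ge A\gamma/2$.

**A single instance.** The argument allows arbitrary amplitudes outside $u\cup u'$ and at depths greater than $N$. Repeat the construction with $A_i\to\infty$, choosing budgets $N_i$ so that the corresponding depths satisfy $h_{i+1}>\max\{h_i,N_i\}$. At stage $i$, the noise of earlier stages lies outside $u\cup u'$, and that of later stages is too deep to be reached. The combined instance therefore satisfies $\mathbb E[S_{N_i}]\ge\frac12A_i\sqrt{(\ln N_i)/N_i}$ for every $i$. ∎
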